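# An Upload–Broadcast Product Law for Deterministic Adaptive Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-triggered methods let the clients and the server decide from their own data when to send a message. We determine how much a deterministic rule of this kind can save in the worst case, in high dimension and with exact gradients. Suppose that $N\ge15$ clients hold convex $L$-smooth losses whose average has a minimizer of norm at most $D$, and that $K=\sqrt{LD^2/\varepsilon}$ is at least of order $\sqrt N\log N$. Up to absolute constants, accuracy $\varepsilon$ is achievable with $U$ uploads and $R$ broadcasts if and only if

$$R\gtrsim K,\qquad U\gtrsim\sqrt N\,K,\qquad U\cdot R\gtrsim NK^2 .$$

The upper bound uses a threshold trigger, with clients speaking in turn and silence costing nothing. The lower bound allows arbitrary deterministic triggers, arbitrarily long messages and any finite number of local oracle calls. For nonconvex smooth losses we show that deterministic triggers save only a constant factor over gradient descent. They need $\Omega(NL\Delta/\varepsilon^2)$ uploads to find an $\varepsilon$-stationary point from initial gap $\Delta$, however often the server broadcasts.

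## 1. Introduction

When a model is trained across many devices, the number of messages often matters more than the amount of local computation. We consider a server and $N$ clients that solve

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x),$$

where only client $i$ can evaluate $f_i$. An *upload* is a message from one client to the server. A *broadcast* is a message from the server to all clients. For smooth convex losses, accelerated gradient descent uses $O(K)$ broadcasts and $O(NK)$ uploads, where $K=\sqrt{LD^2/\varepsilon}$.

Adaptive communication tries to improve on this by sending a message only when it carries news. The PROCRASTINATOR scheme of Avdiukhin, Ivkin, Stich and Braverman (2021) applies the idea in both directions: each client and the server accumulates an error, and stays silent until the error crosses a threshold. They prove that convergence is preserved and observe savings on both links in experiments. Their analysis does not count messages.

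This leaves two questions. How many messages can triggers provably save? And can the savings be had in both directions at once? We answer both for deterministic protocols, a class that includes PROCRASTINATOR and its predecessors.

### 1.1. Related Works

**(i) Clients chosen by the server.** If the algorithm picks which component to query, the number of uploads is the oracle complexity of a finite sum. Woodworth & Srebro (2016) show that deterministic algorithms then need $\Omega(NK)$ queries, and randomized ones $\Omega(N+\sqrt NK)$. Mini-batch Katyusha (Allen-Zhu, 2018) uses $\tilde O(N+\sqrt NK)$ uploads and $\tilde O(\sqrt N+K)$ broadcasts. For nonconvex losses, the randomized method PAGE uses $O(N+\sqrt NL\Delta/\varepsilon^2)$ uploads in expectation (Li et al., 2021). Jiang et al. (2025) assign different costs to different ways in which the server may select clients. Query lower bounds do not apply to triggers, where every client inspects every broadcast for free and speaks only if it has something to report.

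**(ii) Communication rounds.** Arjevani & Shamir (2015) prove that $\Omega(K)$ rounds are needed by a broad class of methods. They do not count the speakers within a round.

**(iii) Event-triggered methods.** LAG (Chen et al., 2018) reuses gradients that have changed little, and provably saves uploads when many clients have much smaller smoothness constants than the average loss. Richtárik et al. (2022) give convergence rates, in iterations, for lazy aggregation. LENA (Shokri Ghadikolaei et al., 2021) adds error feedback and drift, and Zhai et al. (2026) study triggers in gossip networks. Chen et al. (2020) use update norms to sample clients at random. We know of no earlier tight trade-off between uploads and broadcasts for triggered protocols.

Our algorithm is closest to the lower-model methods MISO and Finito (Mairal, 2015; Defazio et al., 2014), placed inside an accelerated proximal loop (Güler, 1992; Lin et al., 2015). The trigger plays the role of greedy coordinate selection (Nutini et al., 2015), and the endpoint with the fewest uploads could be assembled from these tools up to logarithms. Carmon et al. (2022) remove the logarithmic overhead of the proximal loop for randomized methods; we use a different, amortized argument.

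Our hard instances borrow the chains with flat regions of Woodworth & Srebro (2016), and the gates and soft projection of Carmon et al. (2020) and Arjevani et al. (2023). The new part of the lower bounds is an adversary that assigns data to clients that select themselves.

### 1.2. Our contributions

**Theorem 1 (Informal, see Theorems 5, 7 and 8).** *Consider deterministic protocols with exact first-order oracles and $N\ge15$ clients, in sufficiently high dimension.*

*(a) Let the $f_i$ be convex and $L$-smooth, and let $K\gtrsim\sqrt N\log N$. Up to absolute constants, the Pareto-optimal worst-case costs are*

$$U=\sqrt{Nb}\;K,\qquad R=\sqrt{N/b}\;K,\qquad 1\le b\le N .$$

*(b) Let the $f_i$ be $L$-smooth but possibly nonconvex, and let $L\Delta/\varepsilon^2$ exceed an absolute constant. Finding an $\varepsilon$-stationary point takes $\Theta(NL\Delta/\varepsilon^2)$ uploads, even if broadcasts are free.*

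In the setting of (a), this has three consequences.

- **Triggers break the deterministic barrier.** With $b=1$ they use $O(\sqrt NK)$ uploads. This matches the lower bound for randomized querying and is a factor $\sqrt N$ below the one for deterministic querying.
- **The downlink pays for the uplink.** Cutting the uploads of accelerated gradient descent by a factor $\sigma$ multiplies its broadcasts by $\Omega(\sigma)$. Random sampling avoids this penalty up to logarithms, so no deterministic trigger can replace it on both links.
- **The optimal total cost is explicit.** If a broadcast costs as much as $\omega\in[1,N]$ uploads, the optimum is $\Theta(\sqrt{\omega N}K)$. In particular, nothing is gained when a broadcast must be sent separately to each client.

Exact gradients are a special case of stochastic ones. The lower bounds therefore also constrain deterministic rules designed for noisy gradients.

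## 2. Preliminaries

Every protocol starts at the origin and knows the parameters below.

**Assumption A.** *Every $f_i:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient.*

**Assumption B (convex case).** *Every $f_i$ is convex, and $f$ has a minimizer $x^\star$ with $\|x^\star\|\le D$.*

Here the goal is $f(\hat x)-f(x^\star)\le\varepsilon$, and we write $K=\sqrt{LD^2/\varepsilon}$.

**Assumption C (nonconvex case).** *$f(0)-\inf f\le\Delta$.*

Here the goal is $\|\nabla f(\hat x)\|\le\varepsilon$. In neither case do we assume that the clients' losses are similar.

**Protocols.** Time consists of $T$ slots, owned by the clients in cyclic order.

1. The owner $i$ of a slot makes up to $Q$ adaptive queries $x\mapsto(f_i(x),\nabla f_i(x))$. It then uploads a message or stays silent.
2. At the end of each slot, the server broadcasts a message or stays silent.
3. After slot $T$, the server outputs $\hat x$.

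A client sees the clock, its own oracle answers and the broadcasts. The server sees the clock and the uploads. All decisions are deterministic Borel functions of these views. Messages can be arbitrarily long and queries can have any norm. Both timing and silence may carry information.

A protocol in which clients upload simultaneously fits this model by using $N$ slots per iteration. A protocol is *correct* if it meets the goal on every admissible instance. We write $U$ and $R$ for its worst-case numbers of uploads and broadcasts.

## 3. Algorithm and Analysis

### 3.1. Algorithm

Client $i$ and the server both store a tangent plane $\ell_i$ of $f_i$. Their average $\ell=\frac1N\sum_i\ell_i$ is an affine lower bound on $f$. The client's *error* at $x$ is

$$e_i(x)=f_i(x)-\ell_i(x).$$

A client speaks when its error exceeds a threshold $\delta$. The server waits until the reported errors reach a quorum of $b\delta$. It then broadcasts a new point, which also stops the remaining clients from speaking.

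**Algorithm 1** QUORUM

**Parameters:** an integer $b\in[1,N]$; $\ \nu=2bL/N$; $\ n=\lceil2\sqrt{\nu D^2/\varepsilon}\,\rceil$; $\ \theta_t=(t+1)/2$.

1. Every client uploads its tangent plane at $0$.
2. *Warm-up.* For $j=1,2,\dots$, call $\mathrm{Settle}(0,\,2^{-j}L^2D^2/\nu)$. Stop after the first call whose threshold is at most $\nu D^2$.
3. Set $x_0=y_1=0$. For $t=1,\dots,n$:
   - $x_t\leftarrow\mathrm{Settle}(y_t,\delta_t)$, where $\delta_t=\nu D^2/(4n\theta_t^2)$;
   - $y_{t+1}\leftarrow x_t+\beta_t(x_t-x_{t-1})$, where $\beta_t=(t-1)/(t+2)$.
4. Output $x_n$.

**Procedure** $\mathrm{Settle}(y,\delta)$ repeats the following round.

1. The server sets $x=y-\nabla\ell/\nu$ and broadcasts $(x,\delta)$.
2. *Client trigger.* In its next slot, client $i$ uploads $(f_i(x),\nabla f_i(x))$ if $e_i(x)>\delta$.
3. *Server trigger.* As soon as the errors reported in this round sum to at least $b\delta$, the server replaces each reporting client's $\ell_i$ by its tangent plane at $x$. The next round starts immediately.
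4. If $N$ slots pass without a quorum, the server discards this round's uploads and returns $x$.

One extra bit in each broadcast tells the previous speakers whether their tangents were accepted. A round has one broadcast, at most $b$ uploads, and at most one oracle call per client.

### 3.2. Convergence Analysis

The proofs are in Appendix A. For a center $y$, define

$$\Phi_y(\ell)=\min_u\Big\{\ell(u)+\frac\nu2\|u-y\|^2\Big\}=\ell(y)-\frac{\|\nabla\ell\|^2}{2\nu}.$$

Every quorum raises this quantity by a fixed amount.

**Lemma 2.** *Suppose a call $\mathrm{Settle}(y,\delta)$ raises $\Phi_y(\ell)$ by $I$ in total. Then it has at most $1+2NI/(b\delta)$ rounds. On return, $f(x)-\ell(x)\le2\delta$.*

Let $g_t=\nu(y_t-x_t)$ and $F_t=f(x_t)-f(x^\star)$. The outer loop is an inexact accelerated method.

**Lemma 3.** *For every $1\le t\le n$,*

$$\theta_t^2F_t+\frac1{2\nu}\sum_{j\le t}\theta_j^2\|g_j\|^2\le\nu D^2 .$$

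It remains to bound the increase $I_t$ in the $t$-th call of the outer loop. Bounding each call separately loses a factor that grows with $n$. Instead we control a weighted sum, in which the function values telescope.

**Lemma 4.** *The warm-up has $O\big(\frac Nb\log\frac{2N}b\big)$ rounds, and $\sum_{t=1}^n\theta_t^2I_t\le9\nu D^2$.*

Lemma 3 gives $F_n\le4\nu D^2/n^2\le\varepsilon$. By Lemmas 2 and 4, the outer loop has at most

$$n+\frac{2N}b\cdot\frac{4n}{\nu D^2}\sum_t\theta_t^2I_t\le n+\frac{72nN}b$$

rounds. Since $n\le1+\sqrt{8b/N}\,K$ and $U\le N+bR$, we obtain the upper bound.

**Theorem 5.** *Under Assumptions A and B, in every dimension, Algorithm 1 is correct and has*

$$R=O\Big(\sqrt{\tfrac Nb}\,K+\tfrac Nb\log\tfrac{2N}b\Big),\qquad U=O\Big(\sqrt{Nb}\,K+N\log\tfrac{2N}b\Big).$$

*If $K\ge\sqrt N\log(2N)$, the first terms dominate for every $b$.*

## 4. Lower Bounds

In this section, "in high dimension" means that $d$ exceeds a fixed polynomial in $N$, $T$, $\log(2Q)$ and $K$. In the nonconvex case, $L\Delta/\varepsilon^2$ replaces $K$. The proofs are in Appendix B.

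The convex instance has about $N/b$ chains of linear constraints. Each chain has length about $\sqrt{b/N}\,K$, and each constraint is held by $b$ clients. A protocol would like to hear one holder of each of many constraints between consecutive broadcasts. The adversary postpones choosing the holders, and gives the same constraint to clients that are about to speak. As a result, on average each constraint costs a constant fraction of either one broadcast or $b$ uploads.

**Lemma 6.** *Let $N\ge15$ and $K\ge18\sqrt N$. In high dimension, every protocol that is correct under Assumptions A and B satisfies, for each integer $1\le b\le N/15$,*

$$R\ge\frac K{18}\sqrt{\frac bN},\qquad R+\frac Ub\ge c_0K\sqrt{\frac Nb},\qquad c_0=\frac1{4320}.$$

**Theorem 7.** *Under the conditions of Lemma 6,*

$$R\ge\frac K{100},\qquad U\ge\frac{c_0}2\sqrt N\,K,\qquad U\cdot R\ge\frac{c_0^2}8\,NK^2 .$$

Theorem 5 matches this whole region when $K\ge\sqrt N\log(2N)$. Given a broadcast budget $R\gtrsim K$, take $b$ of order $\max\{1,NK^2/R^2\}$.

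Without convexity, the adversary can give the speakers decoys that are useless for optimization.

**Theorem 8.** *There are absolute constants $c,C>0$ such that the following holds for $N\ge15$ and $L\Delta/\varepsilon^2\ge C$. In high dimension, every protocol that is correct under Assumptions A and C has $U\ge cNL\Delta/\varepsilon^2$, regardless of $R$.*

Gradient descent attains this bound up to a constant. Both theorems also hold if the server outputs a list of $T$ points and only the best one is scored. The proofs then just take a larger union bound.

## 5. Conclusion

For smooth convex losses in high dimension, deterministic triggers trade uploads for broadcasts at an exact rate, with the product fixed at $\Theta(NK^2)$. For smooth nonconvex losses they save at most a constant factor, so randomization is needed for a worst-case gain.

Two questions remain. The convex characterization is tight only for $K\gtrsim\sqrt N\log N$. Also, Algorithm 1 may wait $N$ slots between broadcasts, and we do not know whether the same curve is attainable when waiting is charged.

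## References

Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 18, 2018.

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

Avdiukhin, D., Ivkin, N., Stich, S. U., and Braverman, V. Bi-directional adaptive communication for heterogenous distributed learning. *FL-ICML Workshop*, 2021.

Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2, 2009.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. RECAPP: Crafting a more efficient catalyst for convex optimization. *ICML*, 2022.

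Chen, T., Giannakis, G., Sun, T., and Yin, W. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

Chen, W., Horváth, S., and Richtárik, P. Optimal client sampling for federated learning. arXiv:2010.13723, 2020.

Defazio, A., Caetano, T., and Domke, J. Finito: A faster, permutable incremental gradient method for big data problems. *ICML*, 2014.

Güler, O. New proximal point algorithms for convex minimization. *SIAM J. Optimization*, 2, 1992.

Jiang, X., Rodomanov, A., and Stich, S. U. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.

Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

Lin, H., Mairal, J., and Harchaoui, Z. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

Mairal, J. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optimization*, 25, 2015.

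Nutini, J., Schmidt, M., Laradji, I., Friedlander, M., and Koepke, H. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. *ICML*, 2015.

Richtárik, P., Sokolov, I., Gasanov, E., Fatkhullin, I., Li, Z., and Gorbunov, E. 3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation. *ICML*, 2022.

Shokri Ghadikolaei, H., Stich, S. U., and Jaggi, M. LENA: Communication-efficient distributed learning with self-triggered gradient uploads. *AISTATS*, 2021.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Zhai, Z., Yuan, X., Ni, W., Wang, X., Zhang, R., and Li, G. Y. Event-triggered gossip for distributed learning. arXiv:2602.19116, 2026.

## A. Convergence Proof

**Proof of Lemma 2.** Since $f_i$ is convex and $L$-smooth and $\ell_i$ is one of its tangent planes,

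$$\|\nabla f_i(x)-\nabla\ell_i\|^2\le2L\,e_i(x).$$

Consider a round that reaches a quorum. Let $B$ be its set of speakers and $E=\sum_{i\in B}e_i(x)$, so that $|B|\le b$ and $E\ge b\delta$. The model changes by an affine function $A$ with

$$A(x)=\frac EN,\qquad \|\nabla A\|^2\le\frac b{N^2}\sum_{i\in B}\|\nabla f_i(x)-\nabla\ell_i\|^2\le\frac{2bLE}{N^2}.$$

We have $\ell(u)+\frac\nu2\|u-y\|^2=\Phi_y(\ell)+\frac\nu2\|u-x\|^2$ for all $u$. Therefore

$$\Phi_y(\ell+A)-\Phi_y(\ell)=A(x)-\frac{\|\nabla A\|^2}{2\nu}\ge\frac E{2N}\ge\frac{b\delta}{2N}.$$

Because $\Phi_y(\ell)\le f(y)$ at all times, the call terminates, and the bound on its rounds follows. In its last round every silent client has error at most $\delta$, and the other errors sum to less than $b\delta$. Hence $f(x)-\ell(x)\le\delta+b\delta/N\le2\delta$. ∎

**Proof of Lemma 3.** We follow the standard argument (Beck & Teboulle, 2009). Let $\ell^t$ be the model when call $t$ returns. Its slope is $g_t$, so by Lemma 2, for all $u$,

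$$f(u)\ge\ell^t(u)\ge f(x_t)-2\delta_t+\langle g_t,u-x_t\rangle.\tag{1}$$

Let $w_0=0$ and $w_t=x_{t-1}+\theta_t(x_t-x_{t-1})$. Since $\beta_t=(\theta_t-1)/\theta_{t+1}$, we have $y_t=(1-1/\theta_t)x_{t-1}+w_{t-1}/\theta_t$. It follows that $w_t=w_{t-1}-\theta_tg_t/\nu$.

Apply (1) at $u=(1-1/\theta_t)x_{t-1}+x^\star/\theta_t$, for which $u-x_t=(x^\star-w_t)/\theta_t$. By convexity,

$$\theta_t^2F_t\le(\theta_t^2-\theta_t)F_{t-1}+2\theta_t^2\delta_t+\theta_t\langle g_t,w_t-x^\star\rangle .$$

The last term equals

$$\frac\nu2\|w_{t-1}-x^\star\|^2-\frac\nu2\|w_t-x^\star\|^2-\frac{\theta_t^2\|g_t\|^2}{2\nu}.$$

The coefficient $\theta_t^2-\theta_t$ is zero for $t=1$ and at most $\theta_{t-1}^2$ afterwards. Summing over the calls, with $2\theta_t^2\delta_t=\nu D^2/(2n)$, proves the claim. ∎

**Proof of Lemma 4.** *Warm-up.* Let $P=\min_u\{f(u)+\frac\nu2\|u\|^2\}$, so that $\Phi_0(\ell)\le P$ at all times. Initially,

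$$P-\Phi_0(\ell)\le f(0)-\Phi_0(\ell)=\frac{\|\nabla f(0)\|^2}{2\nu}\le\frac{L^2D^2}{2\nu}.$$

After a call with threshold $\delta$ returns $x$, we have $P-\Phi_0(\ell)\le f(x)-\ell(x)\le2\delta$. So each warm-up call starts with $P-\Phi_0(\ell)$ at most four times its threshold, and has at most $1+8N/b$ rounds. There are at most $1+2\log_2(N/b)$ such calls. Afterwards $P-\Phi_0(\ell)\le2\nu D^2$, which gives $\theta_1^2I_1\le2\nu D^2$.

*Outer loop.* For $t\ge1$, we have $I_{t+1}=\Phi_{y_{t+1}}(\ell^{t+1})-\Phi_{y_{t+1}}(\ell^t)$. The two terms satisfy

$$\Phi_{y_{t+1}}(\ell^{t+1})\le f(x_{t+1})+\frac{\|g_{t+1}\|^2}{2\nu},\qquad \Phi_{y_{t+1}}(\ell^t)=\ell^t(y_{t+1})-\frac{\|g_t\|^2}{2\nu}.$$

Since $\ell^t$ is affine,

$$\ell^t(y_{t+1})=(1+\beta_t)\ell^t(x_t)-\beta_t\ell^t(x_{t-1})\ge(1+\beta_t)\big(f(x_t)-2\delta_t\big)-\beta_tf(x_{t-1}).$$

Together these give

$$I_{t+1}\le(F_{t+1}-F_t)-\beta_t(F_t-F_{t-1})+4\delta_t+\frac{\|g_t\|^2+\|g_{t+1}\|^2}{2\nu}.$$

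Multiply by $\theta_{t+1}^2$ and sum over $1\le t<n$, assuming $n\ge2$. We have $\beta_1=0$ and $\theta_t^2-\theta_{t+1}^2\beta_t=(t+3)/4$. So the terms containing $F$ sum to

$$\theta_n^2(F_n-F_{n-1})+\sum_{t=2}^{n-1}\frac{t+3}4(F_t-F_{t-1}).$$

Every $F_t$ with $t<n$ has a nonpositive coefficient in this expression. It is therefore at most $\theta_n^2F_n\le\nu D^2$.

Finally, $\theta_{t+1}^2\le\frac94\theta_t^2$. The threshold terms thus contribute at most $\frac94\nu D^2$, and by Lemma 3 the gradient terms contribute at most $\frac{13}4\nu D^2$. Adding the bound on $I_1$ gives a total below $9\nu D^2$. ∎

## B. Lower Bound Proofs

### B.1. Scripts

Both constructions use unit vectors, each lying in its own block of $d_0$ coordinates. Each $f_i$ is built from pieces called *links*. Links have positions $j=1,\dots,k$, and client $i$ is *eligible* for position $j$ if $i\equiv j\pmod2$. At least $\lfloor N/2\rfloor\ge N/3$ clients are eligible for each position.

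A *script* specifies:

- which links each client holds;
- the slot in which each link opens, possibly never;
- which parties are muted in which slots.

In the execution of a script, a query is answered using only those links of the client that have already opened. A muted party sends nothing. Such answers need not come from one fixed function, so we extend the protocol's rules arbitrarily to all possible answers.

A script *avoids* a vector $v$ if no function used to answer a query involves $v$. To each query and to the output we attach a *test point*, specified below. Let $P_v$ denote the projection onto the block of $v$.

**Lemma 9.** *Suppose there are $S$ scripts and $V$ vectors, and let $d_0>2\gamma^{-2}\ln(2SV(TQ+1))$. The vectors can be chosen so that*

$$|\langle v,z\rangle|\le\gamma\|P_vz\|$$

*for every script, every vector $v$ that it avoids, and every test point $z$ of its execution.*

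*Proof.* Draw the vectors independently and uniformly from the unit spheres of their blocks. If a script avoids $v$, its test points are independent of $v$. By the spherical cap bound, each inequality then fails with probability at most $2e^{-d_0\gamma^2/2}$. A union bound completes the proof. ∎

In both constructions $\log S$, $V$ and $1/\gamma$ are polynomial in the parameters, so the dimension is polynomial too. We fix the vectors given by the lemma first, and only then choose a script.

### B.2. Convex Case

**Proof of Lemma 6.** Set

$$m=\Big\lfloor\frac N{15b}\Big\rfloor\ge\frac N{30b},\qquad k=\Big\lfloor\frac K6\sqrt{\frac bN}\Big\rfloor\ge3,\qquad a=\frac D{\sqrt{mk}},\qquad c=\frac a{4k}.$$

**Step 1: the instance.** There is a link $\lambda=(p,j)$ and a vector $v_{p,j}$ for each chain $p\in[m]$ and position $j\in[k]$. Define the residuals

$$r_{p,1}(x)=\langle v_{p,1},x\rangle-a,\qquad r_{p,j}(x)=\langle v_{p,j}-v_{p,j-1},x\rangle\quad(j\ge2).$$

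For a set $H$ of links, let

$$C(H)=\{x:\ \|x\|\le D,\ \ |r_\lambda(x)|\le c\text{ for all }\lambda\in H\}.$$

Every link will be held by exactly $b$ eligible clients. If client $i$ holds the set $H_i$, its loss is

$$f_i(x)=\frac L2\operatorname{dist}(x,C(H_i))^2 .$$

This function is convex and $L$-smooth. The point $x^\star=a\sum_{p,j}v_{p,j}$ has norm $D$ and zero residuals, so $f(x^\star)=0$ and Assumption B holds.

The answer to a query is determined by the query and its projection onto the relevant set $C(H)$. We take this projection as the test point. The test point of the output is its projection onto the ball of radius $D$. Apply Lemma 9 with $\gamma=c/(2D)$.

**Step 2: the adversary.** We build a script without muting, together with its transcript. A link that has opened is *pending* until its holders are chosen, at which point it is *assigned*. The links $(p,1)$ open in slot 1.

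Each pending link has a set of *candidates*, initially all eligible clients. When a link is assigned, its holders are deleted from the candidate sets of all other pending links.

The *default behavior* of a client is what it does if it holds exactly the links assigned to it so far. Its *behavior under $\lambda$* is what it does if it also holds the pending link $\lambda$. In both cases each link is active from its opening slot. We maintain the following invariant.

> The transcript so far is generated by the default behaviors. Moreover, since $\lambda$ opened, no candidate of $\lambda$ has uploaded, would have uploaded under $\lambda$, or has been assigned a link.

By the invariant, assigning $\lambda$ to some of its candidates leaves the transcript so far unchanged.

The slots are processed in stages $q=1,2,\dots$ as follows.

1. If the chain $p\equiv q\pmod m$ has a pending link, assign it to any $b$ of its candidates.
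2. For each remaining pending link $\lambda$ and each of its candidates $i$, let $\tau(i,\lambda)$ be the next slot in which $i$ would upload under $\lambda$ if no further broadcast came. Set it to $\infty$ if there is none. Let $\tau(\lambda)$ be the $b$-th smallest of these values. If there is a pending link, choose one, $\lambda^*$, that minimizes $\tau(\lambda)$. Assign it to $b$ candidates with the smallest values $\tau(i,\lambda^*)$.
3. Run the protocol with the default behaviors. End the stage after the first slot that contains a broadcast, contains the stage's $b$-th upload, or is slot $T$.
4. From the candidates of each pending $\lambda$, delete the clients that uploaded in this stage. Also delete those for which $\tau(i,\lambda)$ lies within this stage.
5. If the stage ended with a broadcast before slot $T$, then in every chain that has no pending link, open the next link, if any, in the next slot.

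No broadcast occurs before the end of a stage. The hypothetical behaviors in item 2 are therefore accurate throughout the stage, and item 4 restores the invariant.

We check that there are always enough candidates. The stage ends no later than slot $\tau(\lambda^*)$, because by then the holders of $\lambda^*$ would have made $b$ uploads. For every other pending $\lambda$ we have $\tau(\lambda^*)\le\tau(\lambda)$, and distinct clients own distinct slots. So at most $b$ candidates of $\lambda$ have $\tau(i,\lambda)$ within the stage. Counting also at most $2b$ new holders and $b$ uploaders, a pending link loses at most $4b$ candidates per stage.

By item 1, a link stays pending through at most $m-1$ full stages. It starts with at least $N/3\ge5bm$ candidates, so at least $b$ remain when it is assigned.

After slot $T$, assign the remaining pending links one at a time. This costs each of them at most $b(m-1)$ more candidates, so it is possible. Give each link that never opened to any $b$ eligible clients. Call the resulting script $\Sigma$.

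**Step 3: the execution of $\Sigma$ is the real one.** Consider a query of client $i$ in slot $s$, with test point $z$. Let $(p,j)\in H_i$ be a link that has not opened by slot $s$. Then $j\ge2$. We claim that $|r_{p,j}(z)|\le c$.

Let $s_0$ be the first slot of the stage in which $(p,j-1)$ is assigned, or $T+1$ if it is not assigned in any stage. Form a script $\Sigma'$ from $\Sigma$ by three changes:

- delete the links $(p,j-1),\dots,(p,k)$;
- mute the holders of $(p,j-1)$ from its opening slot onward;
- mute the server from slot $s_0$ onward.

In $\Sigma$, the holders of $(p,j-1)$ are silent from its opening until just before slot $s_0$. Also, $(p,j)$ opens right after the first broadcast in a slot $s_0$ or later. So $\Sigma$ has no broadcast in slots $s_0,\dots,s-1$. By induction on the slots, $\Sigma$ and $\Sigma'$ have the same broadcasts before slot $s$.

By parity, client $i$ does not hold $(p,j-1)$. It therefore has the same view in both executions, and $z$ is also a test point of $\Sigma'$. This script avoids $v_{p,j-1}$ and $v_{p,j}$, so $|r_{p,j}(z)|\le2\gamma D=c$, as claimed.

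It follows that $z\in C(H_i)$. Since $z$ is the projection of the query onto a superset of $C(H_i)$, it is also its projection onto $C(H_i)$. Every answer in $\Sigma$ thus agrees with the real oracle.

**Step 4: the error.** Call a chain *unfinished* if its last link never opens. There are at most $R+U/b+1$ stages, and each assigns at most two links. Opening the last link of a chain takes $k-1$ assignments in that chain and $k-1$ broadcasts. Hence at least $m/2$ chains are unfinished if

$$R<k-1\qquad\text{or}\qquad R+\frac Ub+1\le\frac{m(k-1)}4.\tag{2}$$

Suppose (2) holds, and let $z$ be the test point of $\hat x$. If chain $p$ is unfinished, then $\Sigma$ avoids $v_{p,k}$, so $|\langle v_{p,k},z\rangle|\le c/2$. Since $\sum_jr_{p,j}(z)=\langle v_{p,k},z\rangle-a$,

$$\sum_j\big(|r_{p,j}(z)|-c\big)_+\ge a-\frac c2-kc\ge\frac a2,\qquad\text{and so}\qquad\sum_j\big(|r_{p,j}(z)|-c\big)_+^2\ge\frac{a^2}{4k}.$$

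By parity, the residuals held by one client have orthogonal gradients, each of squared norm at most 2. Projection onto the ball is nonexpansive, so Bessel's inequality gives

$$\operatorname{dist}(\hat x,C(H_i))^2\ge\operatorname{dist}(z,C(H_i))^2\ge\frac12\sum_{\lambda\in H_i}\big(|r_\lambda(z)|-c\big)_+^2 .$$

Each link has $b$ holders, and therefore

$$f(\hat x)\ge\frac{Lb}{4N}\cdot\frac m2\cdot\frac{a^2}{4k}=\frac{LbD^2}{32Nk^2}>\varepsilon .$$

A correct protocol must thus violate both parts of (2). We have $k-1\ge\frac K{18}\sqrt{b/N}$, which gives the first claim. As $R\ge1$, we also get

$$2R+\frac Ub\ge\frac{m(k-1)}4\ge\frac K{2160}\sqrt{\frac Nb},$$

which gives the second. ∎

**Proof of Theorem 7.** Taking $b=\lfloor N/15\rfloor\ge N/30$ in Lemma 6 gives $R\ge K/100$.

Any protocol can be simulated by one that makes at most $U$ broadcasts: the server forwards each upload at once, and the clients simulate the original server. Lemma 6 with $b=1$, applied to this simulation, gives $2U\ge c_0\sqrt NK$.

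For the product, let $b_*=c_0^2NK^2/(4R^2)$. Since $R\ge K/100$, we have $b_*\le N/15$.

If $b_*\ge1$, take $b=\lfloor b_*\rfloor\ge b_*/2$. Then $c_0K\sqrt{N/b}\ge2R$, so Lemma 6 gives $U\ge bR\ge c_0^2NK^2/(8R)$.

If $b_*<1$, then $R>c_0\sqrt NK/2$. Multiplying by the bound on $U$ proves the claim. ∎

### B.3. Non-convex Case

**Proof of Theorem 8.**

**Step 1: the instance.** Write $x=(x_1,\dots,x_k)$. The part $x_j$ consists of $M=4N$ blocks, containing orthonormal vectors $w_{j,1},\dots,w_{j,M}$. Each client eligible for link $j$ holds one of these vectors, denoted $u_{i,j}$. One of them is the *key* $v_j$, and it will be held by at least $N/20$ clients. Scripts now also specify the indices of all these vectors.

Let $\rho(x)=x/\sqrt{1+\|x\|^2}$, $\ y_0=1$ and $y_j=\langle v_j,\rho(x_j)\rangle$. Fix a smooth nondecreasing function $\Psi$ that equals 0 on $(-\infty,\frac1{80}]$ and 1 on $[\frac1{40},\infty)$. Define

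$$G_i(x)=\frac{\|x\|^2}{160}-\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\Psi(y_{j-1})\big(1+\langle u_{i,j},\rho(x_j)\rangle\big),\qquad G=\frac1N\sum_iG_i .$$

The $j$-th summand is the client's link $j$.

For a unit vector $u$, the map $\langle u,\rho(\cdot)\rangle$ and its first two derivatives are bounded independently of the dimension. The links of one client involve disjoint coordinates. So every $G_i$ is $L_0$-smooth for an absolute constant $L_0$. Also $G(0)\le0$ and $G\ge-2k$.

We claim that there is an absolute constant $\gamma_0>0$ such that

$$y_k<\tfrac1{40}\quad\Longrightarrow\quad\|\nabla G(x)\|\ge\gamma_0.\tag{3}$$

Let $j$ be the first index with $y_j<\frac1{40}$, and let $J$ be the Jacobian of $\rho$, a symmetric matrix of norm at most 1. Since $\Psi(y_{j-1})=1$,

$$\nabla_{x_j}G=\frac{x_j}{80}-J(x_j)h,\qquad h=\frac1N\sum_{i\equiv j}u_{i,j}+\beta v_j,$$

for some $\beta\in[0,2\|\Psi'\|_\infty]$. Here $\|h\|\le1+\beta$, and $\langle h,v_j\rangle\ge\frac1{20}+\beta\ge\frac1{20}\max\{1,\|h\|\}$.

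Suppose this partial gradient vanishes. Then $h=(1+\|x_j\|^2)^{3/2}x_j/80$. As $\|h\|\ge\frac1{20}$, this forces $\|x_j\|>1$. Hence $y_j\ge\frac1{20\sqrt2}>\frac1{40}$. So the partial gradient is nonzero on the closed set of triples $(x_j,h,v_j)$ that satisfy the bounds above and $y_j\le\frac1{40}$.

Its norm depends only on the inner products of these three vectors, so we may take them in $\mathbb R^3$. It also tends to infinity with $\|x_j\|$, uniformly in $h$ and $v_j$. Compactness now gives (3).

Set

$$\sigma=\frac{2\varepsilon L_0}{L\gamma_0},\qquad f_i(x)=\frac{L\sigma^2}{L_0}\,G_i(x/\sigma),\qquad k=\Big\lfloor\frac{\gamma_0^2L\Delta}{8L_0\varepsilon^2}\Big\rfloor .$$

Assumptions A and C hold, and (3) becomes $\|\nabla f\|\ge2\varepsilon$. From now on we work in the unscaled coordinates. The test points are the queries and the output themselves, and we apply Lemma 9 with $\gamma=\frac1{100}$.

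**Step 2: the adversary.** Link 1 opens in slot 1. Phase $j$ starts when link $j$ opens. At that time each eligible client is *uncommitted* and has a set of possible indices $A_i=[M]$.

In a slot of an uncommitted client $i$, let $B\subseteq A_i$ be the set of indices under which it would upload now, had it held that index since the phase began.

- If $|A_i\setminus B|\ge M/2$, the client is silent, and we replace $A_i$ by $A_i\setminus B$.
- Otherwise $B$ is nonempty. We commit the client to an index in $B$, and it uploads.

The behavior of all other parties is already determined. The phase ends when half of the eligible clients, rounded up, have committed, or when slot $T$ is over.

At that point at least $\lfloor N/4\rfloor\ge N/5$ clients are uncommitted. Each of their sets $A_i$ contains at least $M/2-N=M/4$ indices that no committed client holds. By averaging, one such index lies in the sets of at least $N/20$ uncommitted clients.

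Make this index the key, and give it to those clients. Give every other uncommitted client any index from its own set $A_i$. These choices are consistent with the transcript. The next link, if any, opens in the next slot. For links that never open, let the key be $w_{j,1}$ and give it to all eligible clients.

**Step 3: the execution is the real one.** Consider a query by a client that is eligible for link $j\ge2$, made before that link opens. We show that $|y_{j-1}|\le\frac1{100}$ at the query. Link $j$ then vanishes in a neighborhood of the query, so omitting it does not change the answer.

If link $j-1$ has not opened either, delete all links from $j-1$ onward. The execution up to the query is unchanged, and the new script avoids $v_{j-1}$.

Otherwise the query is made in phase $j-1$. Delete all links from $j$ onward. Also delete link $j-1$ from the clients that stay uncommitted in this phase, and mute them during it. These clients were silent in the phase anyway, and by parity the querying client is not among them. So its view is unchanged. No committed client holds the key, so this script also avoids $v_{j-1}$.

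In both cases Lemma 9 gives $|y_{j-1}|\le\frac1{100}$.

**Step 4: the count.** Every phase after which a new link opens contains at least $N/6$ uploads. If $U<(k-1)N/6$, then link $k$ never opens and the script avoids $v_k$. The output then has $y_k\le\frac1{100}$, so $\|\nabla f(\hat x)\|\ge2\varepsilon$ by (3).

A correct protocol therefore has $U\ge(k-1)N/6$. This is at least $cNL\Delta/\varepsilon^2$ once $L\Delta/\varepsilon^2$ exceeds an absolute constant. ∎
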